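\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\nin}{\noindent}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dto}{\stackrel{d}{\rightarrow}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vect}{vec}

\title{A Short Proof of the Asymptotic Properties of the\\
Regularized Generalized Covariance (RGCov) Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the RGCov estimator of Giancaterini, Hecq, Jasiak and
Manafi Neyazi is consistent and asymptotically normal for every shrinkage sequence
$\delta_T\to\delta\ge0$. Once a suitable constant is added to it, the objective
function locally equals a positive definite quadratic form times a factor that tends
to one. Pythagoras' theorem then linearizes the estimator on almost every sample
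path. The objective function is never differentiated, and no preliminary rate of
convergence is needed. The limiting distributions of the regularized test statistics
follow at once. The original proof takes the convergence of sample derivatives for
granted. We derive it from the usual domination condition, and show by an example
that some condition of this kind is needed.
\end{abstract}

\section{Introduction}

Autoregressions with both causal and noncausal roots can generate bubbles while
remaining stationary [Lanne and Saikkonen (2013), Gourieroux and Jasiak (2017)]. The
Generalized Covariance (GCov) estimator of Gourieroux and Jasiak (2023) fits them
without specifying the error distribution, by making nonlinear transforms of the
residuals as serially uncorrelated as possible. Giancaterini, Hecq, Jasiak and Manafi
Neyazi (2025), hereafter GHJM, add a ridge term $\delta_T\Id$ to the variance matrix
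that this estimator inverts. Their main theorem, Proposition 1, says that the
resulting RGCov estimator is consistent and asymptotically normal, however slowly
$\delta_T$ approaches its limit.\footnote{All references to GHJM are to the arXiv
version of April 2025.} This paper gives a simpler proof of that theorem.

GHJM follow Gourieroux and Jasiak (2023) and expand the first-order conditions. This
requires the gradient and the Hessian of a trace containing two inverse matrices, as
well as a cross derivative in the parameter and the ridge term. Later accounts also
work with the gradient and the Hessian [Manafi Neyazi (2025), Jasiak and Manafi
Neyazi (2026)]. The complication is that the weighting matrix depends on the
parameter, as in continuously updated GMM [Hansen, Heaton and Yaron (1996)]. The
textbook GMM argument [Newey and McFadden (1994), Section 3] extends to this case
only after the derivative of that matrix has been controlled.

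The closest earlier method is that of Pakes and Pollard (1989, Section 3), which
avoids first-order conditions and also covers nonsmooth criteria. They first prove
$\sqrt T$-consistency, and then use this rate to compare the estimator with the
solution of a linear least squares problem. Separate lemmas transfer their hypotheses
to parameter-dependent weights. We borrow from them the comparison with least
squares, including the use of Pythagoras' theorem, and the observation that
consistency needs only a lower bound on the weights away from the true value.

What we add is an elementary device that removes the rate step. We increase the
objective function by the squared length of the sample autocovariances at the true
value. This leaves the minimizers unchanged, but turns all approximation errors,
including those due to the weights and to $\delta_T$, into a single factor $1+o(1)$.
One deterministic inequality then linearizes the estimator. The only limit theorems
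we quote are the ergodic theorem and the martingale central limit theorem. We need
one derivative of the model where GHJM assume two, and ergodicity where they assume
geometric ergodicity. We also state a rank condition and a domination condition that
are absent from their list. The first is needed for their variance formula to make
sense, and the theorem is false if the second is simply left out.

Section 2 sets out the model and the estimator. Section 3 states the results and
proves the key lemma. Section 4 concludes. Appendix A completes the proofs, and
Appendix B compares our conditions with those of GHJM.

\section{The Model and the RGCov Estimator}

\subsection{The Model}

We observe a strictly stationary process $(Y_t)$ of dimension $n$ and write
$\tilde Y_t=(Y_t,\dots,Y_{t-p})$. For a known function $g$ and an unknown
$\theta_0\in\Theta\subset\mathbb R^d$, the errors
\begin{equation}
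u_t=g(\tilde Y_t;\theta_0)
\end{equation}
are i.i.d. The leading example is the causal-noncausal VAR($p$) model, in which
$g(\tilde Y_t;\theta)=Y_t-\Phi_1Y_{t-1}-\dots-\Phi_pY_{t-p}$. We do not assume that
$u_t$ is independent of past observations.

Given transformations $a_1,\dots,a_m$, let $v_t(\theta)$ be the vector of dimension
$K=mn$ with entries $a_j[g_i(\tilde Y_t;\theta)]$. Its autocovariances are
$\Gamma(h;\theta)=\mathrm{Cov}[v_t(\theta),v_{t-h}(\theta)]$, and they are estimated
by
\begin{equation}\label{eq:sample}
\hat\Gamma_T(h;\theta)=\frac1T\sum_{t=h+1}^Tv_t(\theta)v_{t-h}(\theta)'
-\bar v_T(\theta)\bar v_T(\theta)',\qquad
\bar v_T(\theta)=\frac1T\sum_{t=1}^Tv_t(\theta).
\end{equation}
In particular, $\hat\Gamma_T(0;\theta)$ is positive semi-definite.\footnote{For
$h\ge1$, other conventions move the limits of summation by a bounded number of terms.
This affects neither (\ref{eq:u1}), (\ref{eq:u2}) nor (\ref{eq:mds}), so the proofs
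cover them too.}

\subsection{The Estimator}

\nin\textbf{Definition 1} [GHJM]: Fix a number of lags $H$ and shrinkage coefficients
$\delta_T>0$, and put $S_T(\theta)=\delta_T\Id+\hat\Gamma_T(0;\theta)$. An RGCov
estimator $\hat\theta_T$ is any measurable minimizer over $\Theta$ of
\begin{equation}
L_T(\theta)=\sum_{h=1}^H\Tr\big[\hat\Gamma_T(h;\theta)S_T(\theta)^{-1}
\hat\Gamma_T(h;\theta)'S_T(\theta)^{-1}\big].
\end{equation}

Let $\hat\gamma_T(\theta)$ stack the vectors $\vect\hat\Gamma_T(h;\theta)$,
$h=1,\dots,H$, and let $\gamma(\theta)$ stack the $\vect\Gamma(h;\theta)$. Since
$\Tr[GCG'C]=(\vect G)'(C\otimes C)\vect G$ for symmetric $C$, we have
\begin{equation}\label{eq:quad}
L_T(\theta)=\hat\gamma_T(\theta)'W_T(\theta)\hat\gamma_T(\theta),\qquad
W_T(\theta)=\Id_H\otimes S_T(\theta)^{-1}\otimes S_T(\theta)^{-1}.
\end{equation}
The independence of the errors gives $\gamma(\theta_0)=0$.

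\section{The Asymptotic Properties}

As in GHJM, $K$, $H$ and $d$ are fixed, and $\delta_T\to\delta\ge0$. We write
$\Gamma_0=\Gamma(0;\theta_0)$, $S=\delta\Id+\Gamma_0$, and
\[
z_T=\hat\gamma_T(\theta_0),\quad
D=\frac{\partial\gamma(\theta_0)}{\partial\theta'},\quad
W=\Id_H\otimes S^{-1}\otimes S^{-1},\quad
\Sigma=\Id_H\otimes\Gamma_0\otimes\Gamma_0 .
\]
The blocks of $D$ are $D_h=\partial\vect\Gamma(h;\theta_0)/\partial\theta'$. The
Euclidean norm is denoted by $|\cdot|$, and $\|y\|^2=y'Wy$.

\subsection{Asymptotic Properties of the Estimator}

\nin a) The following is the main theorem of GHJM, with consistency in the almost
sure sense.

\medskip
\nin\textbf{Proposition 1:}

i) Under Assumption A.1 of Appendix A, $\hat\theta_T\to\theta_0$ almost surely.

ii) Under Assumptions A.1 and A.2,
\[
\sqrt T(\hat\theta_T-\theta_0)\dto
N\big(0,\;J(\theta_0,\delta)^{-1}I(\theta_0,\delta)J(\theta_0,\delta)^{-1}\big),
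\]
where
\begin{align*}
J(\theta_0,\delta)&=2D'WD=2\sum_{h=1}^HD_h'(S^{-1}\otimes S^{-1})D_h,\\
I(\theta_0,\delta)&=4D'W\Sigma WD=4\sum_{h=1}^HD_h'(S^{-1}\otimes S^{-1})
(\Gamma_0\otimes\Gamma_0)(S^{-1}\otimes S^{-1})D_h .
\end{align*}

\nin Proof: See Lemma 1 below and Appendix A.

\medskip
\nin b) When $\delta=0$ we have $W=\Sigma^{-1}$, and substitution gives their second
result.

\medskip
\nin\textbf{Proposition 2:} Under Assumptions A.1 and A.2 with $\delta=0$,
\[
\sqrt T(\hat\theta_T-\theta_0)\dto N\big(0,(D'\Sigma^{-1}D)^{-1}\big).
\]

This is the limiting distribution of the GCov estimator [Gourieroux and Jasiak
(2023)], so a vanishing ridge term costs no asymptotic efficiency.

\subsection{Asymptotic Properties of the Test Statistics}

The RGCov specification test uses $\hat\xi_T=TL_T(\hat\theta_T)$. When there is no
parameter to estimate ($d=0$), this is the statistic of the regularized test for
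nonlinear serial dependence (RNLSD).

\medskip
\nin\textbf{Proposition 3:} Let Assumptions A.1 and A.2 hold, and put $\nu=K^2H-d$.

i) We have $\hat\xi_T\dto\sum_{l=1}^{\nu}\lambda_lZ_l$, where the $Z_l$ are
independent $\chi^2(1)$ variables and the $\lambda_l\ge0$ are the $\nu$ largest
eigenvalues of
\[
M=\Sigma^{1/2}\big[W-WD(D'WD)^{-1}D'W\big]\Sigma^{1/2}.
\]
All the $\lambda_l$ are positive if $\Gamma_0$ is invertible.

ii) If $d=0$, the limit is $\sum_{j,k=1}^K\mu_j\mu_kZ_{jk}$, where the $Z_{jk}$ are
independent $\chi^2(H)$ variables, $\mu_k=\sigma_k/(\sigma_k+\delta)$, and
$\sigma_1,\dots,\sigma_K$ are the eigenvalues of $\Gamma_0$.

iii) If $\delta=0$, the limit is $\chi^2(\nu)$.

\medskip
\nin Proof: See Appendix A.

\medskip
These results correspond to Propositions 3 and 4 of GHJM, who write out the proof for
$d=0$. Their statement of ii) has $1/\mu_k$ in place of $\mu_k$, but their proof
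leads to the weights above.

\subsection{Reduction to Least Squares}

The next lemma is deterministic. Here $\alpha_T=o(\beta_T)$ means that
$|\alpha_T|\le\varepsilon_T\beta_T$ for large $T$, with $\varepsilon_T\to0$.

\medskip
\nin\textbf{Lemma 1:} Let $W$ be symmetric positive definite, let $D$ have full
column rank, and put $A=(D'WD)^{-1}D'W$. Let $\theta_0$ be interior to $\Theta$ and
let $z_T\to0$. Suppose that the functions $L_T$ satisfy, for every sequence
$x_T\to0$,
\begin{equation}\label{eq:local}
L_T(\theta_0+x_T)=\|z_T+Dx_T\|^2+o(|z_T|^2+|x_T|^2).
\end{equation}
If $\hat\theta_T$ minimizes $L_T$ over $\Theta$ and $\hat\theta_T\to\theta_0$, then
\begin{equation}\label{eq:lin}
\hat\theta_T-\theta_0=-Az_T+o(|z_T|).
\end{equation}

\nin Proof: Put $Q_T(x)=|z_T|^2+\|z_T+Dx\|^2$. This is a fixed quadratic form in the
pair $(z_T,x)$, and it is positive definite because $D$ has full column rank. It is
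therefore at least a positive constant times $|z_T|^2+|x|^2$, and (\ref{eq:local})
becomes
\[
|z_T|^2+L_T(\theta_0+x_T)=(1+o(1))\,Q_T(x_T).
\]
Apply this to $\hat x_T=\hat\theta_T-\theta_0$ and to $x_T^*=-Az_T$. For large $T$
the point $\theta_0+x_T^*$ lies in $\Theta$, so the minimality of $\hat\theta_T$
gives $Q_T(\hat x_T)\le(1+o(1))Q_T(x_T^*)$. Since $D'W(z_T+Dx_T^*)=0$, Pythagoras'
theorem yields
\[
\|D(\hat x_T-x_T^*)\|^2=Q_T(\hat x_T)-Q_T(x_T^*)\le o(1)\,Q_T(x_T^*)=o(|z_T|^2).
\]
As $D$ has full column rank, this is (\ref{eq:lin}). \hfill QED

\section{Conclusion}

On almost every sample path, the RGCov estimation error is, to first order, the
coefficient in a weighted regression of $-z_T$ on $D$. The limiting distributions of
the estimator and of both tests follow from this fact. The proof uses two properties
of the weighting matrix: it is bounded below, and it converges along sequences that
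tend to $\theta_0$. This explains why the speed of $\delta_T$ plays no role. It also
shows that $\delta_T$ may be chosen from the data, provided that it converges almost
surely to the constant $\delta$.

\section*{Appendix A}
\setcounter{equation}{0}\renewcommand{\theequation}{a.\arabic{equation}}

\nin\textbf{Proof of Proposition 1}

\medskip
\nin 1) \textbf{Proof of Consistency}

\medskip
\nin\textbf{Assumption A.1}

i) $\Theta$ is compact and contains $\theta_0$.

ii) $(Y_t)$ is strictly stationary and ergodic, and $(u_t)$ is i.i.d.

iii) $v_t(\theta)$ is continuous in $\theta$, and
$E\sup_{\theta\in\Theta}|v_t(\theta)|^2<\infty$.

iv) $\theta_0$ is the only zero of $\gamma$ in $\Theta$.

v) $\delta_T>0$, $\delta_T\to\delta\ge0$, and $S$ is invertible.

\medskip
\nin Under this assumption $L_T$ is continuous on a compact set, so it attains its
minimum.

\medskip
\nin a) Uniform convergence

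We recall a classical argument [see Ranga Rao (1962), Jennrich (1969)]. Let
$f_t(\theta)=f(Y_t,\dots,Y_{t-q};\theta)$ be continuous on a compact set, with
$E\sup_\theta|f_t(\theta)|<\infty$, and let $\omega_t(r)$ be its modulus of
continuity. The ergodic theorem, applied to $\omega_t(r)$ and to the values of $f_t$
on a finite $r$-net, gives
\[
\limsup_{T\to\infty}\,\sup_\theta\Big|\frac1T\sum_{t=1}^Tf_t(\theta)-Ef_t(\theta)\Big|
\le2E\omega_t(r)\quad\text{a.s.}
\]
By dominated convergence, $E\omega_t(r)\to0$ as $r\to0$. Hence the averages converge
uniformly, almost surely, and their limit is continuous. Taking $f_t=v_t$ and
$f_t=v_tv_{t-h}'$, we find that almost surely
\begin{equation}\label{eq:u1}
\hat\Gamma_T(h;\cdot)\to\Gamma(h;\cdot)\quad\text{uniformly on }\Theta,\qquad
h=0,\dots,H,
\end{equation}
with continuous limits.

\medskip
\nin b) Convergence of the estimator

Fix a path on which (\ref{eq:u1}) holds. The eigenvalues of $S_T(\theta)$ lie in an
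interval $(0,c]$ that depends on neither $T$ nor $\theta$, so
$W_T(\theta)\ge c^{-2}\Id$. Since $z_T\to0$ and $W_T(\theta_0)\to W$,
\[
c^{-2}|\hat\gamma_T(\hat\theta_T)|^2\le L_T(\hat\theta_T)\le L_T(\theta_0)
=z_T'W_T(\theta_0)z_T\to0 .
\]
By (\ref{eq:u1}), every limit point of $\hat\theta_T$ is a zero of $\gamma$, and thus
equals $\theta_0$. As $\Theta$ is compact, $\hat\theta_T\to\theta_0$. \hfill QED

\bigskip
\nin 2) \textbf{Proof of Asymptotic Normality}

\medskip
\nin\textbf{Assumption A.2}

i) $v_t(\theta)$ is continuously differentiable on a closed ball $B\subset\Theta$
with center $\theta_0$ and positive radius.

ii) The first derivatives of $v_t(\theta)$ and of $v_t(\theta)v_{t-h}(\theta)'$,
$h=1,\dots,H$, are bounded on $B$ by an integrable random variable.

iii) $D$ has full column rank.

\medskip
\nin a) Linearization

By A.2 ii) we may differentiate under the expectation, and the argument of 1 a)
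applies to the derivatives. The product rule in (\ref{eq:sample}) then shows that
almost surely
\begin{equation}\label{eq:u2}
\partial\hat\gamma_T/\partial\theta'\to\partial\gamma/\partial\theta'
\quad\text{uniformly on }B,
\end{equation}
with a continuous limit. Fix a path on which (\ref{eq:u1}) and (\ref{eq:u2}) hold,
and let $x_T\to0$. Integrating the derivative along the segment from $\theta_0$ to
$\theta_0+x_T$ gives
\[
\hat\gamma_T(\theta_0+x_T)=z_T+Dx_T+o(|x_T|).
\]
By (\ref{eq:u1}), $S_T(\theta_0+x_T)\to S$, so $W_T(\theta_0+x_T)\to W$. Inserting
these two facts in (\ref{eq:quad}) gives (\ref{eq:local}). By Lemma 1,
(\ref{eq:lin}) holds almost surely.

\medskip
\nin b) Limiting distribution

The limit of $\sqrt Tz_T$ is classical [Chitturi (1976)]. We derive it by the usual
martingale argument [see also Jasiak and Manafi Neyazi (2026)]. The vectors
$e_t=v_t(\theta_0)-Ev_t(\theta_0)$ are i.i.d. with mean zero and variance $\Gamma_0$.
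By (\ref{eq:sample}), $\hat\Gamma_T(h;\theta_0)$ differs from
$T^{-1}\sum_{t=1}^Te_te_{t-h}'$ only by $\bar e_T\bar e_T'=O_p(1/T)$ and by a fixed
number of end terms divided by $T$. Since $\vect(e_te_{t-h}')=e_{t-h}\otimes e_t$,
\begin{equation}\label{eq:mds}
z_T=\frac1T\sum_{t=1}^T\eta_t+O_p(1/T),\qquad
\eta_t=(e_{t-1}',\dots,e_{t-H}')'\otimes e_t .
\end{equation}
By independence, $E(\eta_t\mid e_{t-1},e_{t-2},\dots)=0$ and $E\eta_t\eta_t'=\Sigma$.
If a stationary ergodic martingale difference sequence has finite variance
$\sigma^2$, its sums divided by $\sqrt T$ tend in distribution to $N(0,\sigma^2)$
[Billingsley (1961)]. Applying this to every linear combination of the entries of
$\eta_t$, we get $\sqrt Tz_T\dto N(0,\Sigma)$. Hence, by (\ref{eq:lin}),
\[
\sqrt T(\hat\theta_T-\theta_0)=-A\sqrt Tz_T+o_p(1)\dto N(0,A\Sigma A'),
\]
and $A\Sigma A'=J(\theta_0,\delta)^{-1}I(\theta_0,\delta)J(\theta_0,\delta)^{-1}$.
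\hfill QED

\bigskip
\nin\textbf{Proof of Proposition 3}

\medskip
The matrix $P=\Id-W^{1/2}D(D'WD)^{-1}D'W^{1/2}$ is an orthogonal projector of rank
$\nu$. It satisfies $W^{1/2}(\Id-DA)=PW^{1/2}$ and
$M=\Sigma^{1/2}W^{1/2}PW^{1/2}\Sigma^{1/2}$. Inserting (\ref{eq:lin}) in
(\ref{eq:local}) gives
\[
\hat\xi_T=|PW^{1/2}\sqrt Tz_T|^2+o_p(1)\dto X'MX,\qquad X\sim N(0,\Id).
\]
The matrix $M$ is positive semi-definite. Its rank is at most $\nu$, and equals $\nu$
if $\Gamma_0$ is invertible. Diagonalizing it proves i). If $d=0$, then $P=\Id$ and
$M=\Id_H\otimes\Gamma_0S^{-1}\otimes\Gamma_0S^{-1}$, which proves ii). If $\delta=0$,
then $M=P$, which proves iii). \hfill QED

\section*{Appendix B}
\setcounter{equation}{0}\renewcommand{\theequation}{b.\arabic{equation}}

This appendix concerns the regularity conditions. The proofs above do not use it.

\medskip
\nin 1) \textbf{Comparison with the Conditions of GHJM}

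\medskip
All but three of our conditions appear in the list of GHJM, in the same or a stronger
form. In particular, we allow $\Gamma(0;\theta)$ to be singular for
$\theta\ne\theta_0$, and also at $\theta_0$ when $\delta>0$. The three others are as
follows.

\medskip
a) The moment bound in A.1 iii) follows from their equicontinuity condition, their
A.2 iv). We read the transformations in that condition as the entries $v_{k,t}$ of
$v_t$, so that it says
\begin{equation}\label{eq:equi}
|v_{k,t}(\theta)^2-v_{k,t}(\tilde\theta)^2|\le
\mathcal B_t\,\rho(|\theta-\tilde\theta|),\qquad
E\mathcal B_t<\infty,\quad\lim_{r\to0}\rho(r)=0 .
\end{equation}
Choose $r>0$ with $\rho\le1$ on $(0,r]$, and a finite $r$-net $(\theta_i)$ of
$\Theta$. Then
$\sup_\theta v_{k,t}(\theta)^2\le\mathcal B_t+\sum_iv_{k,t}(\theta_i)^2$, which is
integrable because the variances $\Gamma(0;\theta_i)$ exist.

\medskip
b) The rank condition A.2 iii) is equivalent to the existence of the matrix
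$J(\theta_0,\delta)^{-1}$ in their statement.

\medskip
c) GHJM replace sample derivatives by their limits and neglect a Taylor remainder,
without listing a condition for these steps. Our A.2 ii) is the usual condition for
the first step, and we do not need the second. In the VAR model it holds, together
with A.1 iii), for linear and quadratic transformations under the fourth moments that
GHJM assume. For polynomials of degree $q$ it suffices that $E|Y_t|^{2q}<\infty$. For
bounded transformations with bounded continuous derivatives it suffices that
$E|Y_t|<\infty$.

\bigskip
\nin 2) \textbf{Condition A.2 ii) Cannot Be Left Out}

\medskip
The following model satisfies all the conditions listed by GHJM and the rank
condition. Yet it has a consistent RGCov estimator for which
$\sqrt T(\hat\theta_T-\theta_0)\to\infty$ in probability.

Let the $Y_t$ be i.i.d. uniform on $(0,1)$. Take $K=H=d=1$, $a_1(u)=u$,
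$\delta_T=1$, $\theta_0=0$ and $\Theta=[-b,b]$. Let $\varphi:\mathbb R\to[0,1]$ be
smooth, vanish outside $[-\frac12,\frac12]$ and satisfy $\varphi(0)=1$. Define
\[
v_t(\theta)=g(\tilde Y_t;\theta)=Y_t+\theta Y_{t-1}+\psi_t(\theta)-\psi_{t-1}(\theta),
\qquad
\psi_t(\theta)=Y_t^{-2/5}\varphi\Big(\frac{\theta-Y_t^{1/4}}{Y_t}\Big).
\]

\nin a) The conditions hold

The function $v_t$ is smooth in $\theta$. If $\psi_t(\theta)\ne0$, then
$|\theta-Y_t^{1/4}|\le Y_t/2\le Y_t^{1/4}/2$, which implies
\begin{equation}\label{eq:supp}
\theta>0,\qquad 2\theta/3\le Y_t^{1/4}\le2\theta,\qquad
|Y_t-\theta^4|\le256\,\theta^7 .
\end{equation}
Hence $v_t(0)=Y_t$ is i.i.d., each $v_t(\theta)$ is a bounded variable, and
$E\psi_t(\theta)^k=O(|\theta|^{7-8k/5})$ for $k=1,2$. Therefore
\[
\Gamma(1;\theta)=\mathrm{Cov}[\theta Y_t-\psi_t(\theta),\,Y_t+\psi_t(\theta)]
=\theta/12+O(|\theta|^3).
\]
So $D=1/12$, and for small $b$ the parameter is identified and $\Gamma(1;b)>0$.

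Next, for a generic constant $C$ we have
$|\varphi(x)-\varphi(\tilde x)|\le C|x-\tilde x|^{1/10}$. With
$y=\min(Y_t,Y_{t-1})$, it follows that $|v_t(\theta)|\le Cy^{-2/5}$ and
$|v_t(\theta)-v_t(\tilde\theta)|\le Cy^{-1/2}|\theta-\tilde\theta|^{1/10}$. Thus
(\ref{eq:equi}) holds with $\rho(r)=r^{1/10}$ and the integrable variable
$\mathcal B_t=Cy^{-9/10}$.

\medskip
\nin b) Asymptotic normality fails

Let $Y_\tau$ be the smallest of $Y_0,\dots,Y_T$, and put $s=Y_\tau^{1/4}$. Both
$Y_\tau$ and its distance to the next smallest observation, multiplied by $T$, have
exponential limiting distributions. Since $s^7=O_p(T^{-7/4})$, (\ref{eq:supp}) shows
that, with probability tending to one, $\psi_t(s)=0$ for all $t\ne\tau$ in the
sample. Also $1\le\tau\le T-1$ with probability tending to one.

On this event $v_t(s)=Y_t+O(s)$, apart from a spike $Y_\tau^{-2/5}$ at date $\tau$
and the opposite spike at date $\tau+1$. The spikes cancel in $\bar v_T(s)$, and
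their products with bounded terms contribute $O_p(T^{-3/5})$ to $\hat\Gamma_T(1;s)$.
Hence
\[
\hat\Gamma_T(1;s)=z_T+O(s)+O_p(T^{-3/5})-\frac{Y_\tau^{-4/5}}{T}
=-T^{-1/5}(TY_\tau)^{-4/5}+O_p(T^{-1/4}).
\]
This is negative with probability tending to one, whereas
$\hat\Gamma_T(1;b)\to\Gamma(1;b)>0$. So $\hat\Gamma_T(1;\cdot)$, and with it $L_T$,
vanishes somewhere in $(s,b)$ with probability tending to one.

Let $\hat\theta_T$ be the largest minimizer of $L_T$. It is consistent by Proposition
1 i). But with probability tending to one,
$\sqrt T\hat\theta_T\ge\sqrt Ts=T^{1/4}(TY_\tau)^{1/4}$, and the right-hand side
tends to infinity in probability. \hfill QED

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}

\item Billingsley, P. (1961). The Lindeberg--L\'evy theorem for martingales.
\emph{Proceedings of the American Mathematical Society} 12, 788--792.

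\item Chitturi, R. V. (1976). Distribution of multivariate white noise
autocorrelations. \emph{Journal of the American Statistical Association} 71, 223--226.

\item Giancaterini, F., A. Hecq, J. Jasiak, and A. Manafi Neyazi (2025). Regularized
Generalized Covariance (RGCov) estimator. arXiv:2504.18678.

\item Gourieroux, C. and J. Jasiak (2017). Noncausal vector autoregressive process:
Representation, identification and semi-parametric estimation. \emph{Journal of
Econometrics} 200, 118--134.

\item Gourieroux, C. and J. Jasiak (2023). Generalized covariance estimator.
\emph{Journal of Business \& Economic Statistics} 41, 1315--1327.

\item Hansen, L. P., J. Heaton, and A. Yaron (1996). Finite-sample properties of some
alternative GMM estimators. \emph{Journal of Business \& Economic Statistics} 14,
262--280.

\item Jasiak, J. and A. Manafi Neyazi (2026). Generalized covariance online estimator
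and sample split inference. arXiv:2612.10038.

\item Jennrich, R. I. (1969). Asymptotic properties of non-linear least squares
estimators. \emph{Annals of Mathematical Statistics} 40, 633--643.

\item Lanne, M. and P. Saikkonen (2013). Noncausal vector autoregression.
\emph{Econometric Theory} 29, 447--481.

\item Manafi Neyazi, A. (2025). Generalized covariance estimator under
misspecification. arXiv:2509.13492, version of September 2026.

\item Newey, W. K. and D. McFadden (1994). Large sample estimation and hypothesis
testing. In \emph{Handbook of Econometrics}, Volume 4, Chapter 36. Elsevier.

\item Pakes, A. and D. Pollard (1989). Simulation and the asymptotics of optimization
estimators. \emph{Econometrica} 57, 1027--1057.

\item Ranga Rao, R. (1962). Relations between weak and uniform convergence of
measures with applications. \emph{Annals of Mathematical Statistics} 33, 659--680.

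\end{list}
\end{document}
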